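# Sub-Clusters in Nearly Linear Time: A Sharp Threshold for Clustering Polynomially Many Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling based methods for subspace clustering compare every point with a representative of every cluster, so that $N$ points in $K$ clusters cost at least $NK$ operations. We remove the factor $K$. Our algorithm builds sub-clusters by random filtering and merges them in time $ND(\log N)^{O(1)}$, where $D$ is the ambient dimension. It applies to any mixture of well connected distributions for which Gaussian noise can hide the identity of a point without hiding its cluster. For $K=N^\gamma$ random subspaces of dimension $\rho\log N$, with a fraction $\omega$ of the energy in the signal, it clusters every point correctly whenever
$$\gamma<\omega-\frac\rho2\log\Big(1+\frac{2\omega}{\rho}\Big).$$
Above this threshold, every hierarchical search for sub-clusters by tests of small description length costs $N^{1+\Omega(1)}$, even if it knows the subspaces. Exact recovery in nearly linear time also holds for polynomially many intersecting subspaces at any fixed affinity below one.

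## 1 Introduction

Large datasets often contain many groups as well as many points. A common way to summarize such data is to approximate each group by a low dimensional subspace, and subspace clustering is the problem of recovering the groups. When the number of groups grows with the dataset, a running time that is linear for fixed $K$ may be close to quadratic. In this paper we ask how many clusters can be recovered in roughly the time needed to read the data.

### 1.1 Related Work

The standard methods build a graph on all points and then apply spectral clustering. The graph comes from sparse regression (Elhamifar and Vidal, 2013; Soltanolkotabi and Candès, 2012) or from thresholded inner products (Heckel and Bölcskei, 2015), at quadratic cost. Sampling and landmark methods (Peng et al., 2013; Wang and Lerman, 2015) are linear in $N$, but compare each point with at least $K$ landmarks. Diakonikolas et al. (2022) cluster mixtures in almost linear time when the means are well separated. In subspace clustering all the means are typically zero.

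Our starting point is the work of Li, Hannig and Mukherjee (2018). They sample about $K\log N$ points, surround each with a *sub-cluster* of nearest neighbors from the whole dataset, and cluster the sub-clusters. For subspace dimension $d$ of order $\log N$, they give conditions under which the sub-clusters are pure and are closest to sub-clusters of the same subspace. They also suggest that sub-clusters should be useful in general clustering problems. Their neighbor search takes about $NK\log N$ inner products.

Near neighbor data structures are the usual way to speed up such a search. Andoni et al. (2017) obtain optimal hashing trade-offs from trees of random spherical filters, and Christiani and Pagh (2017) organize filters as a branching process. Our first stage is a tree of this type. Those analyses concern the collision of one pair of points, whereas ours concerns the share of a whole cluster that enters a bucket. Section 4 shows that the difference matters.

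### 1.2 Contribution

First, we give a model-free condition under which clustering through sub-clusters takes nearly linear time, for any number of clusters and without knowing that number (Theorem 1).

Second, we verify the condition for noisy unions of polynomially many subspaces and obtain exact recovery (Theorem 2). To our knowledge, no earlier guarantee has a cost per point that is subpolynomial in $K$ in the range $d\ge4\log N$ studied by Li et al.

Third, we prove a matching lower bound for a class of data-dependent search procedures (Theorem 3). The two bounds meet for every homogeneous, well connected cluster shape, at a threshold given by a Gaussian mutual information. The key step is Lemma 5. It says that no region of space isolates a randomly embedded cluster substantially better than a Gaussian filter does.

Several ingredients are borrowed. Simulating a noisy channel by rejection from shared samples goes back at least to Harsha et al. (2010). Lemma 2 adapts the spectral gap bound for the proximal sampler (Chen et al., 2022). The merging stage combines diffusion of random signals (Tremblay et al., 2016) with Cauchy projections (Indyk, 2006). The description length restriction follows Andoni and Razenshteyn (2016).

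Lemma 5 is related to the extension of Borell's noise stability theorem to several *nonnegatively* correlated vectors (Isaksson and Mossel, 2012; Neeman, 2014). It uses stochastic calculus as Eldan (2015) does. Points of a subspace have correlations of both signs, and we handle this with Lemma 4, which is in the spirit of Talagrand's positivity principle for spin glasses.

### 1.3 Paper Organization

Section 2 describes the algorithm. Section 3 states the models, assumptions and theorems. Section 4 evaluates the threshold, and Section 5 concludes. All proofs are in Appendix A.

### 1.4 Notation

Throughout, $n=\log N$ and $N\to\infty$. All objects may depend on $N$ unless they are called fixed. We write $|\cdot|$ for the Euclidean norm or for cardinality, $\|\cdot\|$ for the operator norm, $x_-=\max(-x,0)$, and $\mu(h)=\int h\,d\mu$. The letter $Z$ denotes an independent standard Gaussian vector of the appropriate dimension.

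A probability is *negligible* if it is eventually smaller than every negative power of $n$. An event is *overwhelming* if its failure probability is eventually smaller than every negative power of $N$. Both notions are uniform over points and clusters.

## 2 The Algorithm for Filter Based Clustering

The input consists of unit vectors $y_1,\dots,y_N\in\mathbb R^D$, fixed constants $\varepsilon\in(0,1)$ and $C\ge1$, and a signal strength $t$ with $\varepsilon n\le t^2\le n/\varepsilon$. For subspace clustering we always take $t=\sqrt{2n}$. Set
$$\xi=\frac{\varepsilon^2}{10},\qquad \Delta=\frac1{1+t^2n^C},\qquad H=\Big\lceil\frac{4n}\Delta\Big\rceil,\qquad \eta=\frac1{Hn^8},\qquad J=\lceil 6n\rceil,$$
$$L=\Big\lfloor\frac{\xi^2t^2}{\log(1/\eta)}\Big\rfloor,\qquad \tau=\frac t{\sqrt L},\qquad M=\big\lceil e^{(1/2+3\xi)\tau^2}\big\rceil,\qquad R=\Big\lceil\frac{n^9}{\eta^2}\Big\rceil .$$
Then $L=o(n)$ and $M^L=N^{O(1)}$, while $H$, $M$ and $R$ are all $n^{O(1)}$.

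**Algorithm 1.**

*Stage 1: Forming sub-clusters.*

1. Grow $R$ independent trees, each with the whole dataset at its root. A nonempty node of depth less than $L$ has $M$ children, and each child receives a fresh vector $g\sim\mathcal N(0,I_D)$. Each point $y$ of the node enters that child, by an independent coin, with probability
$$\min\{1,\ e^{\tau\langle g,y\rangle-\tau^2/2}/M\}.$$
2. Take the nodes of depth $L$ as the sub-clusters.

*Stage 2: Merging sub-clusters.*

3. Let $P$ be the transition matrix of the following walk: from a point, choose a uniform sub-cluster containing it, then a uniform point of that sub-cluster. A point in no sub-cluster stays where it is.
4. For $J^2$ independent vectors $c\in\mathbb R^N$ with i.i.d. standard Cauchy entries, compute the signs of $P^Hc$. This gives each point $J$ words of $J$ bits. The *preliminary label* of a point is its first word.
5. Join two points if their $j$-th words agree for some $j$. The *final labels* are the connected components.

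The $L$ vectors on a path act together as a noisy copy $ty+Z$ of each point $y$ that reaches the leaf. A sub-cluster is therefore a set of points that share one noisy copy. No two data points are compared in Stage 1.

## 3 Clustering Accuracy

### 3.1 Model Specification

In the **general model** the points are independent, and the $N_k$ points of cluster $k$ have an arbitrary law $\mu_k$ on $\mathbb S^{D-1}$. Define
$$\ell_y(v)=e^{t\langle v,y\rangle-t^2/2},\qquad p_k(v)=\int\ell_y(v)\,\mu_k(dy),\qquad \tilde p_k(v)=\int_{\langle v,y\rangle\le(1+\xi)t}\ell_y(v)\,\mu_k(dy).$$
Thus $\ell_y$ is the density of $ty+Z$ relative to the standard Gaussian measure.

In the **subspace model** a point of cluster $k$ is
$$y=x/|x|,\qquad x=B_ka+\sigma e,\qquad a\sim\nu,\quad e\sim\mathcal N(0,I_D/D),$$
with $a$ and $e$ independent. The *shape* $\nu$ is a law on $\mathbb S^{d-1}$, the noise level $\sigma\ge0$ is fixed, and $\omega=1/(1+\sigma^2)$. We assume that $d=O(n)$, that $D/n\to\infty$, and that the singular values of all $B_k\in\mathbb R^{D\times d}$ are $1+o(1)$, uniformly.

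The **standard model** is the case of orthonormal $B_k$, uniform $\nu$, and $d/n\to\rho\in(0,\infty)$. For $\sigma=0$ its data distribution is that of Li et al. For $\sigma>0$ they also give the signal a random length, which we do not.

Let $T=\sqrt{2\omega n}$, and define
$$F(v)=\int e^{T\langle v,a\rangle-T^2/2}\,\nu(da),\qquad \psi(a)=\mathbb E\log F(Ta+Z),$$
$$\gamma_-=\liminf_N\ \inf_a\frac{\psi(a)}n,\qquad \gamma_+=\limsup_N\ \sup_a\frac{\psi(a)}n,$$
where $a$ ranges over the support of $\nu$.

We call $\nu$ *homogeneous* if it is uniform on an orbit of a closed subgroup of $O(d)$. Spheres, tori and Stiefel manifolds are examples. In that case $\psi$ is the constant $\omega n-I(a;Ta+Z)$, where $I$ denotes mutual information. Hence $\gamma_-=\gamma_+$ whenever $\psi/n$ converges.

The lower bound concerns the following procedures. To allow private coins, give each point an independent tag $u_i$, uniform on $[0,1]$. A *region* is a measurable subset of $\mathbb S^{D-1}\times[0,1]$.

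**Definition 1.** Let $\mathcal A$ be a finite family of regions. A *search tree over $\mathcal A$* is a rooted tree whose root is the whole dataset. Every other node is a subset of its parent and has the form $\{i:(y_i,u_i)\in A\}$ with $A\in\mathcal A$. The *cost* of the tree is the sum, over its non-root nodes, of the size of the parent.

**Definition 2.** A node $\mathcal C$ *$b$-captures* a point $i\in\mathcal C$ if at least $\max(1,N^{-b}|\mathcal C|)$ other points of $\mathcal C$ belong to the cluster of $i$.

The cost counts membership tests. Capture is a weak requirement, met by every point of a pure sub-cluster with two or more points.

### 3.2 Theoretical Properties of the Algorithm

#### 3.2.1 Assumptions

**A1.** For every $k$ and every $C^1$ function $f$ on the sphere, $\operatorname{Var}_{\mu_k}f\le n^C\mu_k(|\nabla f|^2)$.

**A2.** For every $k$, if $y\sim\mu_k$ and $V=ty+Z$, then except with negligible probability
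$$N_k\,p_k(V)\ \ge\ N^{\varepsilon}\Big(\ell_y(V)+\sum_{l\ne k}N_l\,p_l(V)\Big).\tag{1}$$

**A3.** There are sets $\mathcal G_k$ with $\sum_kN_k\mu_k(\mathcal G_k^c)\to0$ such that the following holds. For every $y\in\mathcal G_k$, inequality (1) is true with $\tilde p_k$ in place of $p_k$, except with negligible probability over $Z$.

Assumption A1 is a Poincaré inequality. It says that no cluster is itself two clusters.

For A2, imagine being shown $V$ and asked which data point produced it. The three terms in (1) weigh three answers: some point of cluster $k$, the point $y$ itself, and a point of another cluster. So A2 says that *the noise hides the point but not its cluster*. Assumption A3 is the pointwise version, used for exact recovery.

#### 3.2.2 Main Theorems

We count arithmetic operations, elementary functions and random draws at unit cost.

**Theorem 1.** *Algorithm 1 runs in expected time $ND(\log N)^{O(1)}$, with an exponent depending only on $\varepsilon$ and $C$. In the general model, the following hold with probability tending to one.*

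*(a) Under A1 and A2, the preliminary labels cluster all but $o(N)$ points correctly.*

*(b) Under A1 and A3, the final labels give exactly the true partition.*

**Theorem 2.** *In the subspace model let $t=\sqrt{2n}$, and suppose that $N_k\ge N^{1-\gamma}$ for all $k$.*

*(a) Suppose that $\nu$ has Poincaré constant $n^{O(1)}$, that $\max_{k\ne l}\|B_k^\top B_l\|\to0$, and that $\gamma<\gamma_-$. Then A1 and A2 hold for some fixed $\varepsilon$ and $C$. If $\nu$ is homogeneous, A3 holds too.*

*(b) In the standard model,*
$$\gamma_-=\gamma_+=\gamma^*:=\omega-\frac\rho2\log\Big(1+\frac{2\omega}\rho\Big)>0 .$$

*(c) In the standard model, for every fixed $\kappa<1$ there is $\gamma=\gamma(\kappa,\rho,\sigma)>0$ with the following property. Assumptions A1 and A3 hold, for some fixed $\varepsilon$ and $C$, for every arrangement whose affinities satisfy $\|B_k^\top B_l\|_F/\sqrt d\le\kappa$ for $k\ne l$.*

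Part (c) allows $N^\gamma$ subspaces, any two of which may share 99% of their dimensions, at any fixed noise level.

For the converse, take $K=N^{\gamma+o(1)}$ clusters of equal size, and let the $B_k$ be independent with i.i.d. $\mathcal N(0,1/D)$ entries. When $\nu$ is uniform we also allow independent, uniformly random orthonormal $B_k$. By the usual norm bounds for random matrices, both choices meet the conditions on $B_k$ in Theorem 2(a) with probability tending to one.

**Theorem 3.** *In this random model, let $\nu$ be any shape and let $\gamma_+<\gamma<1$. There is a fixed $b>0$ with the following property. For every family $\mathcal A$ chosen independently of the model and satisfying $\log|\mathcal A|\le N^{b/3}$, with probability tending to one, every search tree over $\mathcal A$ satisfies*
$$\text{cost}\ \ge\ N^{b/2}\times(\text{number of $b$-captured points}).$$

The tree may be chosen with full knowledge of the data, the labels and the subspaces. The family $\mathcal A$ may contain every region that a program of $N^{o(1)}$ bits can describe. When $D=N^{o(1)}$, this covers finite-precision versions of the neighbor search of Li et al., of locality-sensitive hashing, and of data-dependent partition trees with subpolynomial depth and branching.

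Stage 1 of Algorithm 1 is itself a search tree, over $N^{O(1)}$ regions. So in the standard random model, capturing most points costs $N(\log N)^{O(1)}$ when $\gamma<\gamma^*$, and at least $N^{1+\Omega(1)}$ when $\gamma>\gamma^*$.

This transition is computational. For every $\gamma<1$, inner products across clusters are $o(1)$, while each point has neighbors in its own cluster at constant inner product. Nearest neighbor sub-clusters therefore remain pure.

## 4 Numerical Values of the Threshold

For comparison, here is a rough calculation for noiseless data when landmarks are stored in a near neighbor structure. Giving most points a landmark at inner product $c$ takes about $m=K(1-c^2)^{-d/2}$ landmarks. Subpolynomial query time in the trade-off of Andoni et al. (2017) then takes space $m^{1/c^2+o(1)}$. This is almost linear in $N$ only if $\gamma\le\max_c\{c^2+\frac\rho2\log(1-c^2)\}$.

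| $\rho=d/\log N$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Landmarks with near neighbor search, $\sigma=0$ | 0.403 | 0.153 | 0 | 0 |
| $\gamma^*$, $\sigma=0$ | 0.598 | 0.451 | 0.307 | 0.189 |
| $\gamma^*$, $\sigma=1$ | 0.225 | 0.153 | 0.095 | 0.054 |

## 5 Conclusion

Sub-clusters can be formed and merged in nearly linear time whenever the clusters are well connected and noise hides a point but not its cluster. For randomly embedded homogeneous clusters, this condition marks the limit of what search trees can do.

The results have three limitations. The lower bound does not cover all algorithms, and in particular not those based on fast matrix multiplication. The exponent in Theorem 2(c) is not claimed to be sharp. The power of $\log N$ in the running time is large, and we make no claim about practical performance.

## Appendix A. Proofs of Main Theorems

All inequalities below are for sufficiently large $N$. Besides Chernoff bounds and Itô's formula, we use the following facts.

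- **(F1) Gaussian concentration.** If $\varphi$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{s(\varphi(Z)-\mathbb E\varphi(Z))}\le e^{s^2\Lambda^2/2}$ for all real $s$. Each tail at distance $x$ has probability at most $e^{-x^2/(2\Lambda^2)}$.
- **(F2) Matrix Hoeffding** (Tropp, 2012, Theorem 1.3). Consider $R$ independent centered symmetric matrices of size at most $N$ and norm at most $\Lambda$. Their average has norm at least $x$ with probability at most $2Ne^{-Rx^2/(8\Lambda^2)}$.
- **(F3)** (Oliveira, 2010, Lemma 1 and the remark after it). Let $Y_1,\dots,Y_m$ be i.i.d. in a separable Hilbert space, with $|Y_1|^2\le\Lambda$ and $\|\mathbb EY_1Y_1^*\|\le1$. For $0\le x\le1$,
$$\mathbb P\Big(\Big\|\frac1m\sum_i Y_iY_i^*-\mathbb EY_1Y_1^*\Big\|\ge x\Big)\le(2m)^2e^{-mx^2/(24\Lambda)}.$$
- **(F4) Hypercontractivity** (Nelson, 1973). Let $Uf(z)=\mathbb Ef(\sqrt\omega z+\sqrt{1-\omega}Z)$. Then $\|Uf\|_{1+\alpha}\le\|f\|_{1+\alpha\omega}$ in Gaussian norms, for $\alpha>0$.
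- **(F5)** (Dasgupta and Gupta, 2003, Lemma 2.2). If $a$ is uniform on $\mathbb S^{d-1}$ and $\Pi$ is an orthogonal projection of rank $r$, then $\mathbb P(|\Pi a|^2\le\beta r/d)\le(e\beta)^{r/2}$ for $0<\beta<1$.

The first two lemmas are used for Theorem 1. A path with vectors $g=(g_1,\dots,g_L)$ receives the point $y$ with probability
$$h_g(y)=\prod_{j=1}^L\min\{1,e^{\tau\langle g_j,y\rangle-\tau^2/2}/M\}.$$
Call the path, and its leaf, *$k$-good* if
$$N_k\mu_k(h_g)\ge N^{\varepsilon/2}\Big(1+\sum_{l\ne k}N_l\mu_l(h_g)\Big).$$
For standard Gaussian $g$, the number $\theta=M^L\mathbb Eh_g(y)$ is at most $1$ and does not depend on $y$. Put
$$r_k(y)=1-M^L\,\mathbb E[h_g(y)\mathbf 1\{g\text{ is $k$-good}\}]\ \in[0,1].$$

**Lemma 1.** *Under A3, $r_k\le\eta$ on $\mathcal G_k$. Under A2, $\mu_k(r_k)\le\eta$.*

*Proof.* Draw the $g_j$ independently from $\mathcal N(\tau y,I)$, and let $V=L^{-1/2}\sum_jg_j\sim\mathcal N(ty,I)$. This law of $g$ has density $\ell_y(V)$ relative to the standard one. For every unit vector $y'$,
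$$M^Lh_g(y')\le\ell_{y'}(V),\tag{2}$$
with equality if $\max_j\langle g_j,y'\rangle\le(1+3\xi)\tau$.

The vectors $g_j-V/\sqrt L$ are centered Gaussian, have covariance at most $I$, and are independent of $V$. So given $V$, for any $y'$ with $\langle V,y'\rangle\le(1+\xi)t$, equality fails in (2) with probability at most $Le^{-2\xi^2\tau^2}\le L\eta^2$. By Markov's inequality,
$$M^L\mu_k(h_g)\ge\tilde p_k(V)/2\tag{3}$$
except with probability $2L\eta^2$.

Except with negligible probability, $|\langle V,y\rangle-t|\le\xi t$. In that case equality holds in (2) at $y'=y$ except with probability $L\eta^2$. Also, since $4\xi t^2\le0.4\,\varepsilon n$,
$$M^{-L}\ell_y(V)\ge2^{-L}e^{-4\xi t^2}\ge4N^{-\varepsilon/2}.\tag{4}$$

When $y\sim\mu_k$, Bayes' rule gives
$$\mathbb E[1-\tilde p_k(V)/p_k(V)]=\mathbb P(\langle V,y\rangle>(1+\xi)t),$$
which is negligible. So under either assumption, (1) holds with $2\tilde p_k$ in place of $p_k$, except with negligible probability. Together with (2), (3) and (4), this makes $g$ $k$-good.

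Where equality holds in (2) at $y$, the function $M^Lh_g(y)$ equals the density of $g$. Hence $r_k(y)$, or its average under A2, is at most $3L\eta^2$ plus a negligible term. This is at most $\eta$. ∎

**Lemma 2.** *Under A1, the operator $\mathcal K$ on $L^2(\mu_k)$ with kernel $\theta^{-1}M^L\,\mathbb E[h_g(y)h_g(y')/\mu_k(h_g)]$ is positive semidefinite, fixes constants, and has norm at most $1-\Delta$ on functions of mean zero.*

*Proof.* The first two claims follow from the formula. Let $Q_y$ be the law of $g$ with density $M^Lh_g(y)/\theta$. For bounded $f$ of mean zero, put $u(g)=\mu_k(fh_g)/\mu_k(h_g)$, so that $\mathcal Kf(y)=Q_y(u)$. This function of $y$ is $C^1$ by dominated convergence.

The derivative of $\log h_g(y)$ in a unit direction $w\perp y$ is
$$\tau\sum_j\langle g_j,w\rangle\,\mathbf 1\{e^{\tau\langle g_j,y\rangle-\tau^2/2}<M\}.$$
Under $Q_y$, the $\langle g_j,w\rangle$ are i.i.d. standard normal and independent of the indicators. So this derivative has mean zero and variance at most $t^2$. By Cauchy–Schwarz, $|\nabla\mathcal Kf(y)|^2\le t^2\operatorname{Var}_{Q_y}u$.

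The $\mu_k$-average of $\operatorname{Var}_{Q_y}u$ is $\langle f,\mathcal Kf\rangle-\|\mathcal Kf\|_2^2$. Assumption A1 therefore gives
$$\|\mathcal Kf\|_2^2\le t^2n^C\big(\langle f,\mathcal Kf\rangle-\|\mathcal Kf\|_2^2\big).$$
Thus $\|\mathcal Kf\|_2^2\le(1-\Delta)\|f\|_2\|\mathcal Kf\|_2$, and bounded functions are dense. ∎

The next lemma is used for Theorem 2. Let $F_s(v)$ be the integral defining $F(v)$, restricted to $\langle v,a\rangle\le(1+s)T$.

**Lemma 3.** *In the subspace model with $t=\sqrt{2n}$, suppose that $|v|^2=(1+o(1))D$ and $|B_l^\top v|=O(\sqrt n)$. Then, uniformly over such $v$ and $l$,*
$$p_l(v)=N^{o(1)}F(B_l^\top v),\qquad \tilde p_l(v)\ge N^{-o(1)}F_{\xi/2}(B_l^\top v).$$

*Proof.* Fix $a$, and write $\langle v,x\rangle=\langle B_l^\top v,a\rangle+W$, where $W=\sigma\langle v,e\rangle\sim\mathcal N(0,(1+o(1))\sigma^2)$. Let $\delta_N\to0$ slowly, and let $\mathcal E$ be the event that $\sqrt\omega|x|\in[1-\delta_N,1+\delta_N]$. By (F1), $\mathcal E$ fails with probability $e^{-\Omega(\delta_N^2D)}$. Since $D/n\to\infty$, we can arrange that $\delta_N^2D/\sqrt{nD}\to\infty$.

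Always $\ell_y(v)\le e^{O(\sqrt{nD})}$, while $F(B_l^\top v)\ge N^{-O(1)}$. So the contribution of $\mathcal E^c$ to $p_l(v)$ can be ignored. On $\mathcal E$,
$$|t\langle v,y\rangle-T\langle v,x\rangle|\le2\delta_NT|\langle v,x\rangle|.$$
Integrating over $W$ and using $T^2\sigma^2-t^2=-T^2$ gives the upper bound on $p_l(v)$.

For the lower bounds, restrict to $\mathcal E\cap\{|W-T\sigma^2|\le1\}$, which has probability $e^{-T^2\sigma^2/2+o(n)}$. On this event
$$\log\ell_y(v)\ge T\langle B_l^\top v,a\rangle+T^2\sigma^2-t^2/2-o(n).$$
Also $\sqrt\omega\,T(1+\sigma^2)=t$. So on the same event, $\langle B_l^\top v,a\rangle\le(1+\xi/2)T$ implies $\langle v,y\rangle\le(1+\xi)t$. Integrating over $a$ gives both lower bounds. ∎

The last two lemmas are used for Theorem 3. In both, $\delta\in(0,1)$ is fixed, $\lambda=\delta^2/20$, and $T$ exceeds a constant depending only on $\delta$. Neither lemma restricts $d$ or $D$.

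**Lemma 4.** *For $j\in\{\pm1,\dots,\pm m\}$, let $a_j=-a_{-j}$ be unit vectors, let $c_j=c_{-j}>0$, and let $t_j=t_{-j}\in[\sqrt\delta\,T,\sqrt3\,T]$. Put $w_j(z)=c_je^{t_j\langle z,a_j\rangle-t_j^2/2}$ and $S=\sum_jw_j$. Then for every $j$, with all functions evaluated at $Z$,*
$$\mathbb E\Big[S^{\lambda-1}w_j\sum_kw_k\langle a_j,a_k\rangle_-\Big]\le2\delta\,\mathbb E[S^\lambda w_j].$$

*Proof.* Let $S_0$ be the sum of those $w_k$ with $\langle a_j,a_k\rangle\le-\delta$. We may assume that this sum is nonempty. The factor $w_j$ shifts $Z$ to $z=t_ja_j+Z$. So it suffices to show that $\mathbb E[S(z)^\lambda\pi]\le\delta\,\mathbb ES(z)^\lambda$, where $\pi=S_0(z)/S(z)$.

Since $w_{-k}(z)=w_k(-z)$ and $t_jt_k\ge\delta T^2$,
$$S(z)\ge S_0(-t_ja_j-Z)\ge e^{2\delta^2T^2}S_0(t_ja_j-Z).$$
The function $\log S_0(t_ja_j+Z)-\log S_0(t_ja_j-Z)$ is odd and $2\sqrt3\,T$-Lipschitz in $Z$. By (F1), it exceeds $\delta^2T^2$ with probability at most $e^{-\delta^4T^2/24}$. Otherwise $\pi\le e^{-\delta^2T^2}$. Hence $\mathbb E\pi^2\le2e^{-\delta^4T^2/24}$.

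The function $\log S$ is $\sqrt3\,T$-Lipschitz, so (F1) and Jensen's inequality give $\mathbb ES(z)^{2\lambda}\le e^{6\lambda^2T^2}(\mathbb ES(z)^\lambda)^2$. By Cauchy–Schwarz,
$$\mathbb E[S(z)^\lambda\pi]\le\sqrt2\,e^{(3\lambda^2-\delta^4/48)T^2}\,\mathbb ES(z)^\lambda.$$
Since $3\lambda^2<\delta^4/48$, the prefactor is at most $\delta$ for large $T$. ∎

**Lemma 5.** *Let $\nu$ be any shape, and let $\psi^*$ be the supremum of $\psi$ on its support. Let $G$ be a $D\times d$ standard Gaussian matrix, let $a\sim\nu$ be independent of it, and put $X=\sqrt\omega\,Ga+\sqrt{1-\omega}\,Z$. Let $f:\mathbb R^D\to[0,N]$ satisfy $\mathbb Ef(X)=1$. Then every event $\mathcal B$ determined by $G$ with $\mathbb P(\mathcal B)\le e^{-\psi^*-11\sqrt\delta\,T^2}$ satisfies*
$$\mathbb E[f(X)\mathbf 1_{\mathcal B}]\le3e^{-\delta^3T^2/64}.$$

*Proof.* Let $G_s$ be a matrix Brownian motion with $G_\omega=\sqrt\omega\,G$. For a unit vector $a$, define the bounded martingale $f^a_s=\mathbb E[f(G_1a)\mid G_s]$. It starts at $1$ and is positive for $s<1$, so we can write
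$$df^a_s=f^a_s\langle v^a_s,dG_s\,a\rangle.$$
Let $E^a_s=\int_0^s|v^a_u|^2du$, and let $\varsigma_a$ be the time at which $E^a$ reaches $\bar E=(1+\delta)T^2$.

It suffices to bound $\mathbb E[\mathbf 1_{\mathcal B}\int f^a_s\,\nu(da)]$ for each $s<\omega$ and then let $s\uparrow\omega$. We use
$$f^a_s\le f^a_{s\wedge\varsigma_a}+f^a_s\mathbf 1\{\varsigma_a\le s\}.\tag{5}$$

**Step 1: the second term.** Drop the index $a$. By optional stopping, the mean of this term is $\mathbb E[f_\varsigma;\varsigma\le s]$. Put $\alpha=\delta/8$ and $x=(1+\delta/2)T^2/2$, and use
$$f_\varsigma\le e^{\alpha x}f_\varsigma^{1-\alpha}+e^{-\alpha x}f_\varsigma^{1+\alpha}.$$
The process $f_s^{1-\alpha}e^{\alpha(1-\alpha)E_s/2}$ is a positive local martingale, so
$$\mathbb E[f_\varsigma^{1-\alpha};\varsigma\le s]\le e^{-\alpha(1-\alpha)\bar E/2}.$$
By Jensen's inequality, (F4) and $f\le N$,
$$\mathbb E[f_\varsigma^{1+\alpha};\varsigma\le s]\le\mathbb Ef_\omega^{1+\alpha}\le N^{\alpha\omega(1+\alpha)}=e^{\alpha(1+\alpha)T^2/2}.$$
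Substituting the values of $\alpha$ and $x$ bounds the mean by $2e^{-\delta^2T^2/64}$.

**Step 2: a supermartingale.** Suppose first that $\nu$ is uniform on $a_1,\dots,a_m$. The idea is to give each $a_j$ an auxiliary Gaussian filter that weakens as $f^{a_j}$ spends its energy $E^{a_j}$.

Write $f^j,v^j,E^j$ for the processes of $a_j$ stopped at $\varsigma_{a_j}$, with $v^j=0$ afterwards. Give the index $-j$ the same processes and the vector $a_{-j}=-a_j$. Put
$$T_1^2=(1+2\delta)T^2,\qquad\beta=4\lambda\sqrt\delta,\qquad q=1+\lambda,$$
$$t_j^2=T_1^2-E^j_s,\qquad c_j=\frac1{2m}f^j_se^{-\beta E^j_s}.$$
These satisfy the hypotheses of Lemma 4 at all times. Define $w_j$ and $S$ as there, and let $\Phi_s=\mathbb E_ZS(Z)^q$.

We have $dt_j=-|v^j|^2ds/(2t_j)$ and $\partial w_j/\partial t_j=w_j(\langle Z,a_j\rangle-t_j)$. Gaussian integration by parts gives
$$\mathbb E_Z\big[S^\lambda w_j(\langle Z,a_j\rangle-t_j)\big]=\lambda\sum_kt_k\langle a_j,a_k\rangle\,\mathbb E_Z[S^{\lambda-1}w_jw_k].$$
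The covariation rate of $f^j$ and $f^k$ is at most $f^jf^k|v^j||v^k||\langle a_j,a_k\rangle|$. By Itô's formula, the drift of $\Phi$ is therefore at most
$$-q\beta\sum_j|v^j|^2\,\mathbb E_Z[S^\lambda w_j]+\frac{q\lambda}2\sum_{j,k}\mathbb E_Z[S^{\lambda-1}w_jw_k]\Big(|v^j||v^k||\langle a_j,a_k\rangle|-|v^j|^2\frac{t_k}{t_j}\langle a_j,a_k\rangle\Big).$$
Use $2|v^j||v^k|\le|v^j|^2t_k/t_j+|v^k|^2t_j/t_k$ and symmetry in $j$ and $k$. This lets us replace the last bracket by $2|v^j|^2(t_k/t_j)\langle a_j,a_k\rangle_-$. Since $t_k/t_j\le2/\sqrt\delta$, Lemma 4 bounds the drift by
$$q(4\lambda\sqrt\delta-\beta)\sum_j|v^j|^2\,\mathbb E_Z[S^\lambda w_j]=0.$$
So $\Phi$ is a nonnegative local supermartingale, and $\mathbb E\Phi_s\le\Phi_0$.

Let $\hat F$ and $\hat\psi$ denote $F$ and $\psi$ with $T_1$ in place of $T$. At time zero, $S(z)=(\hat F(z)+\hat F(-z))/2$, so $\Phi_0\le\mathbb E\hat F(Z)^q$. Jensen's inequality gives $\Phi_s\ge(\sum_jc_j)^q$. Hölder's inequality now yields
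$$\mathbb E\Big[\mathbf 1_{\mathcal B}\int f^a_{s\wedge\varsigma_a}\,\nu(da)\Big]\le\mathbb P(\mathcal B)^{\lambda/q}\,e^{\beta\bar E}\,\big(\mathbb E\hat F(Z)^q\big)^{1/q}.\tag{6}$$

For general $\nu$, apply (6) to the empirical law of $m$ independent draws from $\nu$, and average over the draws. The left side is unbiased, and the empirical $\hat F(Z)$ converges in $L^2$ as $m\to\infty$. So (6) holds for every $\nu$.

**Step 3: the Gaussian side.** By a change of measure and (F1),
$$\mathbb E\hat F(Z)^q=\int\mathbb E\hat F(T_1a+Z)^\lambda\,\nu(da)\le\exp\big(\lambda\sup\hat\psi+\lambda^2T_1^2/2\big).$$
The quantity $T^2/2-\psi(a)$ is the Kullback–Leibler divergence of $Ta+Z$ from $Ta'+Z$ with $a'\sim\nu$. It is nondecreasing in $T$ by data processing, so $\hat\psi\le\psi+\delta T^2$. The right side of (6) is thus at most
$$\Big[\mathbb P(\mathcal B)\exp\big(\psi^*+\delta T^2+\lambda T_1^2/2+4q\sqrt\delta\,\bar E\big)\Big]^{\lambda/q}\le\Big[\mathbb P(\mathcal B)\,e^{\psi^*+10\sqrt\delta\,T^2}\Big]^{\lambda/q}\le e^{-\delta^3T^2/64}.$$
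Adding the bound of Step 1 in (5) completes the proof. ∎

### Proof of Theorem 1

In one tree, the nodes containing a given point form a Galton–Watson process with binomial offspring of mean at most one. So Stage 1 takes expected time $O(NRLMD)$, and it produces at most $NR$ incidences between points and sub-clusters in expectation. A multiplication by $P$ averages over each sub-cluster and then over the sub-clusters of each point. Its cost is linear in $N$ plus the number of incidences. Step 5 is done by sorting. This proves the time bound.

The offspring generating function satisfies $\varphi(1+x)\le e^x\le1+x+x^2$ for $0\le x\le1$. Iterating $L$ times from $x=1/(4L)$ keeps $x\le1/(2L)$. So the number $Y$ of leaves of one tree that contain a given point satisfies $\mathbb E(1+1/(4L))^Y\le2$. In particular, the event $Y\le n^3$ is overwhelming.

We complete the proof in three steps.

**Step 1: each cluster is an expander.** For a $k$-good leaf $\mathcal C$ with path $g$, let $m_{\mathcal C}=N_k\mu_k(h_g)\ge N^{\varepsilon/2}$. Given $g$, the points enter $\mathcal C$ independently. There are $N^{O(1)}$ leaves, so by Chernoff bounds the following event is overwhelming: every $k$-good leaf has at least $(1-\eta)m_{\mathcal C}$ points of cluster $k$, and at most $(1+\eta)m_{\mathcal C}$ points in all.

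Let $\mathbf 1_{\mathcal C}\in\mathbb R^{N_k}$ indicate the points of cluster $k$ in $\mathcal C$, and put
$$W_k=\frac1R\sum_{\mathcal C\ k\text{-good}}\frac{\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top}{m_{\mathcal C}}.$$
Define a map $\phi$ from the sphere into Gaussian $L^2$ by
$$\phi(y)(g)=M^{L/2}\,h_g(y)\,\mathbf 1\{g\text{ is $k$-good}\}/\sqrt{\mu_k(h_g)}.$$
Given the data, the mean of $W_k$ is $\bar W_k=[\langle\phi(y_i),\phi(y_j)\rangle/N_k]$, up to a diagonal matrix of norm at most $N^{-\varepsilon/2}$.

We have $|\phi(y)|^2\le N_kN^{-\varepsilon/2}$. The operator $\mathbb E\phi(y)\phi(y)^*$ has the same nonzero eigenvalues as the integral operator with kernel $\langle\phi(y),\phi(y')\rangle$. That operator is at most $\mathcal K$ in the semidefinite order. Likewise, $\bar W_k$ has the nonzero eigenvalues of $N_k^{-1}\sum_i\phi(y_i)\phi(y_i)^*$. By Lemma 2 and (F3), the event that the second largest eigenvalue satisfies $\lambda_2(\bar W_k)\le1-\Delta+\eta$ is overwhelming.

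Let $\deg(i)$ count the sub-clusters containing $i$. Let $\deg^\circ(i)$ count those that are $k$-good, where $k$ is the cluster of $i$. On the overwhelming events above, one tree contributes at most $n^3$ to each degree, and a matrix of norm at most $2n^3$ to $RW_k$. These contributions are always at most $N^{O(1)}$. By Markov's inequality, truncating them at the stated levels changes their means given the data by at most $1/N$, with probability tending to one.

Given the data, the trees are i.i.d., so (F2) applies to the truncated contributions. With probability tending to one, for all $k$ and all $i$ in cluster $k$,
$$\deg(i)\le(1+\eta)R,\qquad\deg^\circ(i)\ge(1-\eta-r_k(y_i))R,\qquad\lambda_2(W_k)\le1-\Delta/2.$$

**Step 2: the walk mixes before it leaks.** Put $\hat W=W_k/(1+\eta)^2$. Since
$$P_{ij}=\sum_{\mathcal C\ni i,j}\frac1{\deg(i)\,|\mathcal C|},$$
we have $P\ge\hat W$ entrywise on cluster $k$. The matrix $\hat W$ is symmetric, positive semidefinite and entrywise nonnegative. Its $i$-th row sum lies in $[1-4\eta-r_k(y_i),1]$. Let
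$$\zeta=\mathbf 1-\hat W^H\mathbf 1=\sum_{s<H}\hat W^s(\mathbf 1-\hat W\mathbf 1),$$
and call $i$ *regular* if $\zeta_i\le n^{-7}$.

Under A3, all points lie in their sets $\mathcal G_k$ with probability tending to one. Lemma 1 then gives $\zeta_i\le5H\eta=5n^{-8}$, so all points are regular. Under A2, we use that the column sums of $\hat W$ are at most one. The sum of all $\zeta_i$ over all clusters is then at most $H\sum_i(4\eta+r_k(y_i))$, whose mean is at most $5Nn^{-8}$. So with probability tending to one, all but $o(N)$ points are regular.

Let $\pi_k$ be a nonnegative top eigenvector of $\hat W$, normalized to be a probability vector. Since $(1-\Delta/2)^H\le N^{-2}$, each row of $\hat W^H$ is within $1/N$ in $\ell_1$ of a nonnegative multiple of $\pi_k$. Row $i$ of $P^H$ is a probability vector at $\ell_1$ distance $\zeta_i$ from row $i$ of $\hat W^H$. For regular $i$, therefore,
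$$\|P^H(i,\cdot)-\pi_k\|_1\le2\zeta_i+2/N\le3n^{-7}.$$

**Step 3: reading the labels.** Condition on $P$. The $\pi_k$ have disjoint supports, so the $\langle\pi_k,c\rangle$ are independent standard Cauchy variables. Call their signs the *ideal bits* of the clusters.

For regular $i$ in cluster $k$, the error $(P^Hc)_i-\langle\pi_k,c\rangle$ is Cauchy with scale at most $3n^{-7}$. Compare both this error and $\langle\pi_k,c\rangle$ with $\sqrt{3n^{-7}}$. This shows that the bit of $i$ differs from the ideal bit with probability at most $2\sqrt{3n^{-7}}\le n^{-3}$.

The ideal first words are distinct except with probability $N^22^{-J}=o(1)$. Each regular point receives its ideal first word except with probability $Jn^{-3}=o(1)$. This proves (a).

Now suppose that all points are regular. Two points of one cluster share a given word with probability at least $1/2$, so they share none with probability at most $2^{-J}\le N^{-4}$. Two points of different clusters share a given word with probability at most $0.6^J\le N^{-3}$. A union bound over pairs and words proves (b). ∎

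### Proof of Theorem 2

**Step 1: Assumption A1.** The uniform law on $\mathbb S^{d-1}$ has Poincaré constant $1/(d-1)$, so $\nu$ has constant $n^{O(1)}$ in both (a) and (c). Tensorizing with the Gaussian Poincaré inequality gives
$$\operatorname{Var}f(y)\le n^{O(1)}\,\mathbb E\big[|\nabla f(y)|^2/|x|^2\big].$$
If $\sigma=0$, then $|x|\ge1/2$. If $\sigma>0$, then given $a$ and $y$, the radius $r=|x|$ has density proportional to $r^{D-1}e^{-D(r-r_0)^2/(2\sigma^2)}$, with $|r_0|\le2$. Integration by parts gives
$$(D-2)\,\mathbb Er^{-2}=\frac D{\sigma^2}\,\mathbb E\frac{r-r_0}r\le\frac D{\sigma^2}\Big(1+2\sqrt{\mathbb Er^{-2}}\Big).$$
So $\mathbb E[|x|^{-2}\mid y]=O(1)$, and A1 follows.

**Step 2: the point's own cluster.** Let $\delta_N\to0$ slowly. Let $\mathcal G_k$ consist of those $y$ for which some $a$ in the support of $\nu$ satisfies
$$\max_l|B_l^\top y-\sqrt\omega\,B_l^\top B_ka|\le\delta_N.$$
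Since $D/n\to\infty$, (F1) shows that the events $\sqrt\omega|x|=1+o(1)$ and $\max_l|B_l^\top e|=o(1)$ are overwhelming. Hence so is the event that a point of cluster $k$ lies in $\mathcal G_k$.

Fix $y\in\mathcal G_k$ with its vector $a$, and let $V=ty+Z$. Write $B_l^\top Z=(B_l^\top B_l)^{1/2}Z_l$, where $Z_l$ is standard Gaussian in $\mathbb R^d$. From here on we discard events of negligible probability. Then $|V|^2=(1+o(1))D$ and $\max_l|Z_l|=O(\sqrt n)$. So $B_l^\top V$ is within $o(\sqrt n)$ of $TB_l^\top B_ka+Z_l$. Since $\log F$ is $T$-Lipschitz, Lemma 3 gives
$$p_l(V)=N^{o(1)}F(TB_l^\top B_ka+Z_l)\quad\text{for all }l.\tag{7}$$
By (F1), $\log F(Ta+Z_k)\ge\psi(a)-n^{3/4}$ and $t\langle Z,y\rangle\le n^{3/4}$. Hence
$$N_kp_k(V)\ge N^{1+\gamma_--\gamma-o(1)},\qquad\ell_y(V)\le N^{1+o(1)}.\tag{8}$$

If $\nu$ is homogeneous, then $\mathbb E[1-F_{\xi/4}(Ta+Z)/F(Ta+Z)]$ does not depend on $a$. By Bayes' rule it equals $\mathbb P(\mathcal N(0,1)>\xi T/4)$, which is negligible for every fixed $\xi$. Thus
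$$F_{\xi/2}(B_k^\top V)\ge N^{-o(1)}F_{\xi/4}(Ta+Z_k)\ge N^{-o(1)}F(Ta+Z_k).$$
By Lemma 3, (8) then holds with $\tilde p_k$ in place of $p_k$.

**Step 3: the three claims.** In (a), equation (7) gives $p_l(V)\le N^{o(1)}F(Z_l)$ for $l\ne k$, and $\mathbb EF(Z_l)=1$. By Markov's inequality, $\sum_{l\ne k}N_lp_l(V)\le N^{1+o(1)}$ except with probability $e^{-\sqrt n}$. With (8), this proves (a) for every $\varepsilon<\min(1/2,\gamma_--\gamma)$.

For (b), a coordinate of a uniform $a$ has density proportional to $(1-c^2)^{(d-3)/2}$. Laplace's method gives $\log F(v)=n\,\Gamma(|v|^2/n)+o(n)$, uniformly for bounded $|v|^2/n$, where
$$\Gamma(s)=-\omega+\max_{0\le c<1}\Big\{c\sqrt{2\omega s}+\frac\rho2\log(1-c^2)\Big\}.$$
This function is continuous and strictly increasing. The ratio $|Ta+Z|^2/n$ tends in probability to $2\omega+\rho$. At that value the maximizer is $c^2=2\omega/(2\omega+\rho)$, and $\Gamma(2\omega+\rho)=\gamma^*$. By (F1), $\log F(Ta+Z)/n$ concentrates around $\psi(a)/n$, so $\psi(a)/n\to\gamma^*$. Positivity follows from $\log(1+x)<x$.

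For (c), put $\alpha=(1-\kappa^2)/2$. For $l\ne k$, at least $\alpha d$ of the squared singular values of $B_l^\top B_k$ are at most $1-\alpha$. Choose a fixed $\beta$ with $(e\beta)^{\alpha d/2}\le N^{-3}$. By (F5), a uniform $a$ satisfies
$$|B_l^\top B_ka|^2\le g_0:=1-\alpha^2\beta\quad\text{for all }l\ne k,$$
except with probability $N^{-2}$. Add this requirement on $a$ to the definition of $\mathcal G_k$.

Since $K\le N^\gamma$, (F1) shows that except with probability $N^{-\gamma}$,
$$|TB_l^\top B_ka+Z_l|\le\sqrt{g_0T^2+d}+2\sqrt{\gamma n}\quad\text{for all }l\ne k.$$
By (7), $\sum_{l\ne k}N_lp_l(V)\le N^{1+\Gamma(s_\gamma)+o(1)}$, where $s_\gamma=(\sqrt{2\omega g_0+\rho}+2\sqrt\gamma)^2$. As $\gamma\downarrow0$, we have $\Gamma(s_\gamma)\to\Gamma(2\omega g_0+\rho)<\gamma^*$. So $\gamma^*-\gamma>\max(0,\Gamma(s_\gamma))$ for some fixed $\gamma>0$. Comparing with (8) for $\tilde p_k$ proves A3. ∎

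### Proof of Theorem 3

The marginal law of a point is uniform on the sphere. Write $\mathbb P(A)$ for the probability that a tagged point lies in the region $A$. Let $\mathcal B$ be an event determined by the matrix of that point's cluster, or by its subspace in the orthonormal case.

**Step 1: one region.** We claim that for some fixed $c>0$,
$$\mathbb P(A\cap\mathcal B)\le N^{-1-c}\,(1+N\mathbb P(A))\,(1+K\mathbb P(\mathcal B)).\tag{9}$$
By cutting $A$ and $\mathcal B$ into pieces and enlarging the pieces of $A$, it suffices to prove the bound $N^{-1-c}$ when $\mathbb P(A)=1/N$ and $\mathbb P(\mathcal B)\le1/K$.

For Gaussian $B_k$, choose $\delta$ with $\gamma_++22\sqrt\delta<\gamma$. Then apply Lemma 5 to $f(x)=N\,\mathbb P_u((x/|x|,u)\in A)$.

For orthonormal $B_k$ and uniform $\nu$, let $\mathbb Q_r$ be the joint law of the subspace, the tag, and the direction $y$ of $rB_ka+\sigma Z$. The orthonormal model is $\mathbb Q_{\sqrt D}$. By rotation invariance, the Gaussian model is the mixture of the $\mathbb Q_r$ over $r^2\sim\chi^2_D$. If $\sigma=0$, all these laws coincide.

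Suppose that $\sigma>0$ and $|r-\sqrt D|\le2$. By data processing, $d\mathbb Q_{\sqrt D}/d\mathbb Q_r$ has second moment at most $e^{4/\sigma^2}$. By rotation invariance, the same is true conditionally on $y$ and the tag. Cauchy–Schwarz gives
$$\mathbb Q_{\sqrt D}(A\cap\mathcal B)^2\le e^{4/\sigma^2}N^{-1}\,\mathbb Q_r(A\cap\mathcal B).$$
Since $\mathbb E(r-\sqrt D)^2\le2$, such values of $r$ have probability at least $1/2$. Averaging over them proves (9) with a smaller $c$.

**Step 2: a region captures points of few clusters.** Put $b=\min(c/10,\gamma/2)$. Fix $A\in\mathcal A$, let $\mathcal C$ be the set of points in $A$, and put $s=\max(N\mathbb P(A),N^{2b})$. Call a cluster *heavy* if it has at least $1+sN^{-2b}$ points in $\mathcal C$.

Let $\mathcal B$ be the event that, given $B_k$, the expected number of points of cluster $k$ in $A$ is at least $sN^{-c/2}$. Markov's inequality gives $K\mathbb P(\mathcal B)\le N^{c/2}$. So (9) gives $\mathbb P(A\cap\mathcal B)\le4sN^{-1-c/2}$. Off $\mathcal B$, given that a particular point lies in $A$, its cluster is heavy with probability at most $N^{2b-c/2}$.

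The expected number of points of $\mathcal C$ in heavy clusters is therefore at most $5sN^{2b-c/2}$. The expected number of heavy clusters is at most $5N^{4b-c/2}\le1/e$. The clusters are independent, so there are more than $2N^{b/3}$ heavy ones with probability at most $e^{-2N^{b/3}}$.

We next show that every point captured by $\mathcal C$ lies in a heavy cluster. This is immediate if $s=N^{2b}$. Otherwise $s=N\mathbb P(A)$. The counts of the clusters in $\mathcal C$, set to zero for heavy clusters, are independent, are at most $2sN^{-2b}$, and have total mean $(1-o(1))s$. By a Chernoff bound, $|\mathcal C|\ge s/2$ except with probability $e^{-N^{2b}/20}$. Then $N^{-b}|\mathcal C|\ge sN^{-2b}$, as required.

Take a union bound over $\mathcal A$. With probability tending to one, no region captures points of more than $2N^{b/3}$ clusters.

**Step 3: charging captures to the cost.** Work on this event, and take any search tree. The root captures no point, because $b<\gamma$. For each captured point $i$, choose a node $\mathcal C$ that captures it and whose parent $\mathcal C'$ does not.

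The parent contains at least one other point of the cluster of $i$. Since it does not capture $i$, it contains fewer than $N^{-b}|\mathcal C'|$ such points. So that cluster has at most $2N^{-b}|\mathcal C'|$ points in $\mathcal C$. By Step 2, at most
$$4N^{-2b/3}|\mathcal C'|\le N^{-b/2}|\mathcal C'|$$
points are assigned to $\mathcal C$. Summing over the non-root nodes proves the theorem. ∎
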